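# Can an Observer Tell Whom a User Listens To? Exact Limits under Softmax Posting

Claude

*Autonomous unpublished manuscript*

## Abstract

A social media user who adapts her posts to her followers' reactions leaves a trace of whose opinion she values. How long must one watch her to read it? We answer this question for the feedback model of De, Singla, Upadhyay and Gomez-Rodriguez, with their softmax choice rule at a fixed temperature. The number of topics is fixed, response probabilities are bounded away from 0 and 1, and a user with $N\to\infty$ followers is observed for $T=N^{\gamma+o(1)}$ posts.

The evidence grows like $\kappa\log T$, for an explicit constant $\kappa$. Suppose the user listens to one of $N$ statistically identical followers, chosen at random. If $\gamma\kappa<1$, her record is asymptotically indistinguishable from that of a user who ignores all feedback. If $\gamma\kappa>1$, her use of feedback can be detected and her weights recovered. We extend both statements to any fixed number of unequal followers. Finally, when there is no feedback to other users and all responses have the same variance, we compute the exact limit of the minimax squared error over all weight vectors. It equals the error of the zero estimator up to an explicit value of $\gamma$, and it decays only as $\gamma^{-1/2}$.

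## 1 Introduction

People who write on social media care more about some readers than about others. De et al. [1] model this with a linear utility that has one weight per follower. They first bound the regret of a user who learns her followers' preferences. They then take the viewpoint of an observer, who fits the weights using a softmax likelihood or a surrogate loss, and tests whether they vanish. They evaluate this framework with five or ten followers per user and give no bounds on its estimation error. Two questions remain:

(i) How accurately can *any* method recover the weights of $N$ followers from $T$ posts?

(ii) When can *any* test establish that the user pays attention to feedback?

One might expect $T$ posts to act as $T$ samples, but they act as about $\log T$. A follower's stable tastes are confounded with the user's own. What reveals the follower is the user's error in estimating those tastes, and this error shrinks as she learns.

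### 1.1 Overview of the Results

We associate an explicit rate $\kappa(J)$ with each set $J$ of followers. The following results concern softmax users, with a fixed temperature, a fixed number of topics and $T=N^{\gamma+o(1)}$.

I. **Lower bound.** Suppose that finitely many influential followers are hidden among $N^{1-o(1)}$ similar ones. A follower who lies in no minimizer of $|J|+\gamma\kappa(J^c)$ cannot be found. If the only minimizer is empty, no test can separate the user from one who ignores all feedback (Theorem 1).

II. **Matching upper bound.** An estimator and a test attain these limits without knowing anyone's preferences or the number of influential followers. The test is asymptotically valid against every user who ignores feedback, however nonstationary her posting (Theorem 2).

III. **Exact minimax error.** Without feedback to other users, and with a common response variance, we find the limiting minimax error over the whole simplex of weights (Theorem 3). A small root mean square error $\varepsilon$ requires $T=N^{\Theta(\varepsilon^{-4})}$.

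The thresholds are the same for point estimates and posterior samples. Each bound rests on a construction. The lower bound uses an *imitator*, who replaces some followers by a Kalman filter run on her own past posts. The upper bound uses a *certificate*, which bets on a follower's reactions with the help of the user's future posts. The imitator loses likelihood at exactly the rate at which the certificate gains wealth.

### 1.2 Related Work

**Learning from a learner.** Guo et al. [2] estimate arm means from a bandit learner's actions, and prove an error lower bound inversely proportional to the square root of the number of pulls. Petriconi et al. [3] recover a randomized learner's internal gap estimates. Abdel Sadek et al. [4] study what no-regret behavior reveals about preferences. Our observer also sees all the feedback, and must find out which of many feedback streams matter. We know of no earlier sharp threshold or exact minimax error for this problem.

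**Sparse regression and multiple access.** Jin, Kim and Rao [5] derived sharp support recovery thresholds by treating nonzero coefficients as senders on a channel; see also [6]. The idea of decoding a subset of senders and treating the rest as noise appears in [7]. Reeves, Xu and Zadik [8] proved all-or-nothing transitions with a conditional second moment method. The combinatorial form of our thresholds comes from this literature, and our hardest weights are an analogue of the power allocation for sparse regression codes [9]. Minimax rates over $\ell_1$ balls, up to constants, are in [10]. These results do not apply here, because our regressors are converging averages whose sampling is controlled by the responses. Determining the rate $\kappa$ for this closed loop is our main technical task.

**Filtering and testing by betting.** The link between filtering error and information is due to Duncan [11]. Our certificate combines the two-filter smoother [12] with conditional randomization [13] and its betting form [14]. The change of measure in our lower bound follows the channel coding meta-converse [15].

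## 2 Feedback model and observer

### 2.1 Problem Setting

Fix $K\ge2$ topics and let $d=K-1$. Also fix $\lambda>0$, $\alpha,\beta>1$, $q_0\in(0,1/2]$ and $\bar\mu\ge0$. Each follower $v\in[N]$ has a *type* $(q_{cv},\mu_{cv})_{c\in[K]}$, with $q_{cv}\in[q_0,1-q_0]$ and $\mu_{cv}\in[0,\bar\mu]$. The list of all types is the *audience*.

In round $t$ the user posts on a topic $c_t$. Follower $v$ sees $m_{cv}(t)$ stories on topic $c$ and responds to $l_{cv}(t)$ of them, where
$$m_{cv}(t)=\mathbb 1[c_t=c]+\mathrm{Poisson}(\mu_{cv}),\qquad l_{cv}(t)\sim\mathrm{Binomial}(m_{cv}(t),q_{cv}).$$
All these draws use independent randomness. As in [1], the Poisson term counts stories by other users. The observer sees all topics, exposures and responses for $T$ rounds.

Let $\mathcal H(t)$ be the history before round $t$. A *user* is any sequence of conditional laws $p_t=\mathbb P(c_t=\cdot\mid\mathcal H(t))$. She *ignores* $A\subseteq[N]$ if no $p_t$ depends on the responses of followers in $A$. She is *blind* if she ignores everyone.

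The probability of a record is her *likelihood* $L=\prod_{t\le T}p_t(c_t)$, multiplied by Poisson and binomial factors common to all users. This product form gives the following fact.

> **(F)** If the user ignores $A$, then conditionally on all topics, all exposures and all responses outside $A$, the responses in $A$ are independent $\mathrm{Binomial}(m_{cv}(t),q_{cv})$ variables.

### 2.2 Softmax Users and Their Information Rate

Let $n_{cv}(t)=\sum_{s<t}m_{cv}(s)$. Under a $\mathrm{Beta}(\alpha,\beta)$ prior, the posterior mode of $q_{cv}$ is
$$\bar q_{cv}(t)=\frac{\alpha-1+\sum_{s<t}l_{cv}(s)}{\alpha+\beta-2+n_{cv}(t)}.$$
The user's estimates $\hat q_{cv}(t)$ are either these modes or fresh posterior samples. She has weights $a_v,a_u\ge0$ with $\sum_va_v+a_u=1$, and her own preferences are $x\in[0,1]^K$. Write $a=(a_v)_{v\in[N]}$ and $q_v=(q_{cv})_c$. As in the estimation framework of [1], a *softmax user* has
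$$p_t=\mathbb E\Big[\operatorname{softmax}\Big(\lambda\sum_va_v\hat q_v(t)+\lambda a_ux\Big)\Bigm|\mathcal H(t)\Big].$$

Let $p$ be the same softmax evaluated at the true $q_v$. All entries of $p$ and $p_t$ are at least $p_0=e^{-\lambda}/K$. For $J\subseteq[N]$ put
$$F=\operatorname{diag}(p)-pp^\top,\qquad \nu_{cv}=p_c+\mu_{cv},\qquad \Sigma_J=\operatorname{diag}\Big(\sum_{v\in J}\frac{a_v^2q_{cv}(1-q_{cv})}{\nu_{cv}}\Big)_{c\in[K]}.$$
Let $\rho_1,\dots,\rho_K\ge0$ be the eigenvalues of $\lambda^2F\Sigma_J$, and define
$$\kappa(J)=\frac14\sum_j\big(\sqrt{1+4\rho_j}-1\big),\qquad \Phi_\gamma(J)=|J|+\gamma\,\kappa(J^c).\tag{1}$$

To motivate (1), note that estimation errors behave like a Brownian motion divided by $t$. After rescaling, in logarithmic time, the observer sees Ornstein–Uhlenbeck signals in white noise. The filtering error solves $P^2+P=\rho$, and information accumulates at rate $P/2$. Thus $\Phi_\gamma(J)\log N$ is the cost of naming the followers in $J$ and treating the others as noise. The proofs do not use this approximation.

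Except in the two propositions, all limits are taken as $N\to\infty$ with $\log T/\log N\to\gamma\in(0,\infty)$.

## 3 Limits on what an observer can learn

### 3.1 Small Audiences

The logarithm already appears with one follower (proof in Appendix A.5).

**Proposition 1.** *For any fixed audience, the minimax value of $\mathbb E\|\hat a-a\|^2$ over softmax users is $\Theta(1/\log T)$ as $T\to\infty$.*

### 3.2 Large Audiences

A *profile* is a fixed softmax user with $k$ followers, of types $\tau_1,\dots,\tau_k$ and weights $b_1,\dots,b_k>0$, with own weight $a_u$ and own preferences $x$. It defines $\kappa$ and $\Phi_\gamma$ on subsets of $[k]$.

An audience *hides* the profile if it contains disjoint pools $\mathcal P_1,\dots,\mathcal P_k$, each of size $N^{1-o(1)}$, satisfying one of two conditions:

- every member of $\mathcal P_i$ has type $\tau_i$; or
- the types in $\mathcal P_i$ converge uniformly to $\tau_i$, while $a_u>0$ and $x\in(0,1)^K$.

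Pools with converging types exist almost surely if the types are drawn independently from a distribution whose support contains the $\tau_i$.

To *plant* the profile, draw $V_i$ uniformly from $\mathcal P_i$, independently for each $i$. Give $V_i$ weight $b_i$ and every other follower weight zero. Under the second condition, also shift $x$ by $o(1)$ so that the true utility vector $\sum_ib_iq_{V_i}+a_ux$ equals that of the profile. The following theorem is proved in Appendix A.2.

**Theorem 1.** *Plant a profile in an audience that hides it. The following hold even if the observer knows the profile, the audience and the pools.*

*(i) Let $\mathcal I$ be the set of indices in $[k]$ that lie in no minimizer of $\Phi_\gamma$. Every estimator satisfies*
$$\mathbb E\|\hat a-a\|^2\ge\sum_{i\in\mathcal I}b_i^2-o(1).$$

*(ii) If $\emptyset$ is the only minimizer, then the law of the record, averaged over $V$, is within total variation distance $o(1)$ of its law under some blind user.*

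The null hypothesis in [1] contains only users who post independently from a fixed distribution. The blind user in (ii) has drifting topic frequencies. She shows that rejecting that null is not enough to establish attention to feedback.

### 3.3 Users Who Take the Maximum

Algorithm 1 of [1] uses an argmax in place of the softmax. With feedback to other users available, this can make the observer's task impossible at every horizon (proof in Appendix A.5).

**Proposition 2.** *Let all followers have one fixed type, with all rates $\mu_{cv}$ positive. Let the user put a fixed weight on a uniformly random follower $V$ and the remaining weight on fixed preferences $x$. Suppose her true utility has a unique best topic, and that she posts the argmax of her estimated utility, breaking ties in a fixed order. Then $\sup_T\sup_{\hat V}\mathbb P(\hat V=V)\to0$ as $N\to\infty$.*

## 4 Optimal utility estimation

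### 4.1 Parameter Estimation and Hypothesis Testing

The upper bound needs no sparsity assumption and no pools (proof in Appendix A.3).

**Theorem 2.** *Let $0<\gamma'<\gamma$. There are an estimator and a test, using only the record, the fixed constants, $\gamma$ and $\gamma'$, such that the following hold uniformly over audiences and users.*

*(i) For every softmax user and every minimizer $J\subseteq[N]$ of $\Phi_{\gamma'}$,*
$$\mathbb E\|\hat a-a\|^2\le\sum_{v\notin J}a_v^2+o(1).$$
*If $J\ne\emptyset$, the test rejects with probability $1-o(1)$.*

*(ii) For every blind user, the test rejects with probability $o(1)$.*

Taking $\gamma'$ close to $\gamma$ shows that the two theorems match.

**Corollary 1.** *Plant a profile in an audience that hides it. If $\Phi_\gamma$ has a unique minimizer $J$, the optimal mean squared error tends to $\sum_{i\notin J}b_i^2$. Moreover, let*
$$\gamma^*=\min_{\emptyset\ne J\subseteq[k]}\frac{|J|}{\kappa([k])-\kappa([k]\setminus J)}.$$
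*In testing the planted user against all blind users, the optimal sum of the two error probabilities tends to 1 if $\gamma<\gamma^*$ and to 0 if $\gamma>\gamma^*$.*

For one influential follower, the threshold is $T=N^{1/\kappa}$. By (1), $\kappa$ decreases as the rates $\mu_{cv}$ grow. Feedback to other users, which improves the regret bounds in [1], therefore raises the observer's threshold.

### 4.2 The Exact Minimax Error

Suppose now that $\mu_{cv}=0$ and $q_{cv}(1-q_{cv})=\sigma^2$ for all $c,v$. Followers may still differ in which topics they like. Then $\lambda^2F\Sigma_J=\lambda^2\sigma^2\|a_J\|^2(I-p\mathbf 1^\top)$, so
$$\kappa(J)=\frac d4\Big(\sqrt{1+4\lambda^2\sigma^2\|a_J\|^2}-1\Big).$$
Thus $\gamma\kappa(J)=s$ exactly when $\|a_J\|^2=\psi(s)$, where
$$\psi(s)=\frac1{\lambda^2\sigma^2}\Big(\frac{2s}{d\gamma}+\frac{4s^2}{d^2\gamma^2}\Big)\qquad(s\ge0).$$
Set $\psi(s)=0$ for $s<0$. The following theorem is proved in Appendix A.4.

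**Theorem 3.** *For every sequence of audiences with $\mu_{cv}=0$ and $q_{cv}(1-q_{cv})=\sigma^2$, the minimax error over softmax users satisfies*
$$\inf_{\hat a}\sup_{a,x}\mathbb E\|\hat a-a\|^2\longrightarrow\psi(s^*),$$
*where $s^*$ is the unique solution of*
$$\sum_{j\ge0}\sqrt{\psi(s^*-j)-\psi(s^*-j-1)}=1.\tag{2}$$
*The limit equals 1 exactly when $\gamma\le4\big/\big(d(\sqrt{1+4\lambda^2\sigma^2}-1)\big)$. As $\gamma\to\infty$, it is asymptotic to $\sqrt{2/(d\gamma)}\big/(\lambda\sigma)$.*

The summands in (2) are the hardest weights. They are unequal, because lighter followers supply noise that conceals heavier ones.

## 5 Examples

Take $K=2$, $\lambda=2$, $q_{cv}=1/2$ and $\mu_{cv}=0$. Let the user split all her weight equally among $k$ unknown followers. Then $\Phi_\gamma(J)$ is strictly concave in $|J|$, so the observer finds either all $k$ followers or none. The threshold is $\gamma^*=k^2(1+\sqrt{1+4/k})$.

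| Influential followers | Threshold for $T$, with rounded exponent |
|---|---|
| 1 | $N^{3.24}$ |
| 2 | $N^{10.93}$ |
| 5 | $N^{58.54}$ |

Below the threshold, the complete record does not even show that she listens to anyone.

## 6 Conclusions

We have found exact limits for the estimation and testing problems of [1], for softmax users observed over polynomial horizons. The results are asymptotic and keep the temperature fixed, so they do not by themselves settle what can be inferred from the datasets in [1]. Our procedure also enumerates subsets of bounded size and is not designed to be practical. Faster procedures, behavior at the threshold, and temperatures that change over time remain open.

## A Appendix

### A.1 Preliminaries

The three lemmas stated here are proved in Appendix A.6.

**Notation.** Constants $C$ depend only on fixed parameters. We write $X=O_*(\delta)$ if $\|X\|_{L^r}\le C_r\delta$ for every $r\ge1$. Such bounds add and multiply, by the Minkowski and Hölder inequalities.

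For martingale differences $\zeta_t$ and $r\ge2$, Burkholder's inequality states that $\|\sum_t\zeta_t\|_{L^r}\le C_r\|(\sum_t|\zeta_t|^2)^{1/2}\|_{L^r}$. Hence martingale differences of size $O_*(\delta_t)$ sum to $O_*((\sum_t\delta_t^2)^{1/2})$.

Statements with $o_P$ hold along every sequence of instances, and therefore uniformly. "Whp" means with probability $1-o(1)$. Let $e_c$ be the $c$th basis vector, and put $\eta_{cv}(t)=l_{cv}(t)-q_{cv}m_{cv}(t)$.

**Lemma 1 (linearization).** *For a softmax user,*
$$\bar q_{cv}(t)-q_{cv}=\frac1{\nu_{cv}t}\sum_{s<t}\eta_{cv}(s)+O_*(1/t),\qquad p_t-p=\lambda F\sum_va_v(\bar q_v(t)-q_v)+O_*(1/t).$$
*Both quantities, and $\hat q_{cv}(t)-q_{cv}$, are $O_*(t^{-1/2})$. Over any $\ell$ consecutive rounds, the sums of $m_{cv}(t)-\nu_{cv}$ and of $e_{c_t}-p$ are $O_*(\sqrt\ell)$.*

**Whitening.** Let $F_0$ be the upper left $d\times d$ block of $F$, and let $H=[F_0^{-1/2}\ \ 0]$. This matrix is bounded and satisfies $HFH^\top=I$. Since $F$ has rank $d$, we also have $FH^\top HF=F$. Define
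$$w_{cv}=\frac{\lambda a_vHFe_c}{\nu_{cv}},\qquad z_t^J=\sum_{v\in J}\sum_cw_{cv}\eta_{cv}(t),\qquad S_t=\sum_{s<t}z_s^{[N]},\qquad \xi_t=H(e_{c_t}-p_t).$$
By Lemma 1,
$$H(e_{c_t}-p)=S_t/t+\xi_t+O_*(1/t).\tag{3}$$

Given the past and the current topic and exposures, the $\eta_{cv}(t)$ are independent and centered. So for disjoint $A,B$, the vectors $(\xi_t,z_t^A,z_t^B)$ are martingale differences of size $O_*(1)$, with conditional covariance
$$\operatorname{diag}(I,D_A,D_B)+O_*(t^{-1/2}),\qquad D_J=\lambda^2HF\Sigma_JFH^\top.\tag{4}$$
The matrices $D_J$ and $\lambda^2F\Sigma_J$ have the same nonzero eigenvalues. Hence $\kappa(J)=\frac12\operatorname{tr}\pi(D_J)$, where $\pi(D)=(I/4+D)^{1/2}-I/2$.

**Lemma 2 (imitation).** *Fix a softmax user with likelihood $L$, a set $J$, and a positive semidefinite $D=D_{J^c}+o(1)$. There is a user who ignores $J^c$ and whose likelihood $L'$ satisfies, under the softmax user's law,*
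$$\log(L/L')=\kappa(J^c)\log T+o_P(\log T).$$
*She is built only from $p$, $D$, and the weights and types in $J$. If $J=\emptyset$, her choices depend only on past topics.*

**Filters.** Partition $[N]$ into a tested set $A$, a given set $G$, and the rest $B$. A *tuning* is a deterministic choice of values to use for $H$, for $w_{cv}$ with $v\in A\cup G$, and for the positive semidefinite matrices $D_A,D_B$. From these values set
$$P=\pi(D_B),\qquad \Gamma=I+\pi(D_A+D_B),\qquad M=(P+\Gamma)^{-1}.$$
Let $T'=\lfloor T/\log^2T\rfloor$. Given inputs $y_t,z_t^A,z_t^G$, define forward and backward estimates of $S_t$ by
$$\begin{aligned}U_1&=0,&U_{t+1}&=(I-P/t)U_t+Py_t+z_t^A+z_t^G,\\ W_{T'}&=0,&W_{t-1}&=(I-\Gamma/t)W_t+\Gamma y_t-z^G_{t-1}.\end{aligned}\tag{5}$$

**Certificates.** Let $\hat p=\frac1{T'}\sum_{t\le T'}e_{c_t}$. Given a tuning and trial preferences $\tilde q$, run (5) with $y_t=H(e_{c_t}-\hat p)$, computing $z^A$ and $z^G$ from the tuned $w_{cv}$ and from $\tilde q$. Put $\theta_t=M(W_t-U_t)/t$ and $h_{cv}(t)=\langle\theta_t,w_{cv}\rangle$. Suppressing the indices $c,v,t$ in the summand, define
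$$\log\mathcal E(A\mid G;\tilde q)=\sum_{t\le T'}\sum_{v\in A}\sum_c\Big[h\,(l-\tilde qm)-m\big(\tfrac12\tilde q(1-\tilde q)h^2+|h|^3\big)\Big].\tag{6}$$
This depends on the record only through the topics and the records of $A\cup G$.

**Lemma 3 (certificates).** *(a) If the user ignores $A$, then $\mathbb E\,\mathcal E(A\mid G;q)\le1$ for every tuning.*

*(b) Consider a softmax user, with $|A\cup G|$ bounded and a tuning within $o(1)$ of the true values. For any fixed $C$, uniformly over $\|\tilde q-q\|_\infty\le C/\sqrt{T'}$,*
$$\log\mathcal E(A\mid G;\tilde q)=\big(\kappa(A\cup B)-\kappa(B)\big)\log T+o_P(\log T).$$

### A.2 Proof of Theorem 1

Let $\mathcal V=\prod_i\mathcal P_i$, so that $|\mathcal V|=N^{k-o(1)}$. Write $\mathbb P_{\mathbf v}$ and $L_{\mathbf v}$ for the law and likelihood when $V=\mathbf v$, and write $\Phi=\Phi_\gamma$. The vector $p$ does not depend on $\mathbf v$, and the matrices in (4) converge uniformly to those of the profile.

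For $J\subseteq[k]$, apply Lemma 2 to the followers $\mathbf v_J$, using the profile's $D_{J^c}$. The imitator's law $\mathbb P'_{\mathbf v,J}$ and likelihood $L'_{\mathbf v,J}$ depend on $\mathbf v$ only through $\mathbf v_J$. Let $\mathcal E_J(\mathbf v)=\mathcal E(\mathbf v_{J^c}\mid\mathbf v_J;q)$, with the tuning that is true under $\mathbb P_{\mathbf v}$. In particular, $\mathcal E_{[k]}=1$.

Fix a small $\varepsilon>0$. Call $\mathbf v$ *plausible* if $\mathcal E_J(\mathbf v)\ge N^{\gamma\kappa(J^c)-\varepsilon}$ for every $J$. By Lemmas 2 and 3(b), whp under $\mathbb P_{\mathbf v}$, the tuple $\mathbf v$ is plausible and
$$L_{\mathbf v}/L'_{\mathbf v,J}\le N^{\gamma\kappa(J^c)+\varepsilon}\quad\text{for every }J.\tag{7}$$

If $\mathbf v'$ agrees with $\mathbf v$ exactly on $J$, then the user with $V=\mathbf v$ ignores $\mathbf v'_{J^c}$. There are at most $N^{k-|J|}$ such tuples. Lemma 3(a) and Markov's inequality give
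$$\sum_{\mathbf v'\text{ agreeing with }\mathbf v\text{ exactly on }J}\mathbb P_{\mathbf v}(\mathbf v'\text{ is plausible})\le N^{k-\Phi(J)+\varepsilon}.\tag{8}$$

**Part (i).** Let $J_*$ be a minimizer, let $\Pi$ be the posterior law of $V$, and put $\delta=N^{\Phi(J_*)-k+2\varepsilon}$. For any record, at most $1/\delta$ tuples have posterior mass above $\delta$. Also, there are at most $N^{|J_*|}$ distinct laws $\mathbb P'_{\mathbf v,J_*}$. Changing measure by (7),
$$\mathbb P(\Pi(V)>\delta)\le o(1)+\frac{N^{\gamma\kappa(J_*^c)+\varepsilon}}{|\mathcal V|}\sum_{\mathbf v}\mathbb P'_{\mathbf v,J_*}(\Pi(\mathbf v)>\delta)\le o(1)+\frac{N^{\Phi(J_*)+\varepsilon}}{|\mathcal V|\delta}=o(1).$$

Draw $V'$ from $\Pi$, independently of $V$ given the record. It has the same joint law with the record as $V$ does. So whp it is plausible and has posterior mass at most $\delta$. For $i\in\mathcal I$ and small enough $\varepsilon$, (8) gives
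$$\mathbb P(V_i'=V_i)\le o(1)+\delta\sum_{J\ni i}N^{k-\Phi(J)+\varepsilon}=o(1).$$
The restriction of $a$ to $\mathcal P_i$ is $b_i$ times the indicator vector of $V_i$. Its minimum mean squared error is $b_i^2(1-\mathbb P(V_i'=V_i))$. Summing over $i\in\mathcal I$ proves (i).

**Part (ii).** Let the blind user draw her topic sequence from its marginal law in the planted model. Denote her law by $\mathbb P_\circ$ and her likelihood by $L_\circ$. The planted record has density
$$Z=\frac1{|\mathcal V|}\sum_{\mathbf v}\frac{L_{\mathbf v}}{L_\circ}$$
with respect to $\mathbb P_\circ$. By construction, $\mathbb E_\circ[Z\mid\text{topics}]=1$.

The likelihood $L'_{\mathbf v,\emptyset}$ is a probability mass function on topic sequences that does not depend on $\mathbf v$. Its ratio to $L_\circ$ therefore has mean one in the planted model, and is at most $N^\varepsilon$ whp. Call $\mathbf v$ *good* if it is plausible and $L_{\mathbf v}/L_\circ\le N^{\Phi(\emptyset)+2\varepsilon}$. By (7), $V$ is good whp. Thus, if $Z'$ retains only the good terms of $Z$, then $\mathbb E_\circ Z'\to1$.

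Under $\mathbb P_\circ$, the followers' records are independent given the topics. Terms of $Z'$ indexed by disjoint tuples are therefore conditionally independent. For an overlapping pair $\mathbf v,\mathbf v'$, bound $L_{\mathbf v'}/L_\circ$ using goodness, and use $L_{\mathbf v}/L_\circ$ to change measure to $\mathbb P_{\mathbf v}$. Then (8) yields, for small enough $\varepsilon$,
$$\mathbb E_\circ\operatorname{Var}_\circ(Z'\mid\text{topics})\le\frac{N^{\Phi(\emptyset)+2\varepsilon}}{|\mathcal V|}\sum_{J\ne\emptyset}N^{k-\Phi(J)+\varepsilon}=o(1).$$
Since $Z'\le Z$ and $\mathbb E_\circ[Z'\mid\text{topics}]\le1$, we conclude that $\mathbb E_\circ|Z-1|\le2(1-\mathbb E_\circ Z')+o(1)\to0$. ∎

### A.3 Proof of Theorem 2

**The test.** We have $\kappa([N])\le\frac12\lambda^2\operatorname{tr}(F\Sigma_{[N]})\le\lambda^2d/8$. Comparing with $\emptyset$ shows that every minimizer has size at most $k=\lceil\gamma\lambda^2d/8\rceil$. Put $\varepsilon=(\gamma/\gamma'-1)/2$.

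For $|A\cup G|\le k$, the true tunings lie in a known bounded set of bounded dimension. Fix a $(1/\log T)$-net of this set, of size $(\log T)^{O(1)}$. Let $\mathcal Q$ consist of the arrays $\tilde q\in[0,1]^{K\times N}$ with
$$|\tilde q_{cv}-\bar q_{cv}(T)|\le\frac{\log T}{\sqrt{1+n_{cv}(T)}}\quad\text{for all }c,v.$$
Call a set $J'$ with $1\le|J'|\le k$ *certified* if, for every nonempty $A\subseteq J'$, some tuning in the net satisfies
$$\inf_{\tilde q\in\mathcal Q}\mathcal E(A\mid J'\setminus A;\tilde q)\ge N^{|A|+\varepsilon}.$$
The test rejects when a certified set exists.

**Two likely events.** Let $\Omega_1$ be the event that $|\bar q_{cv}(t)-q_{cv}|\le\log T/\sqrt{1+n_{cv}(t)}$ for all $c,v$ and $t\le T$. It implies $q\in\mathcal Q$, and it holds whp for every user. Indeed, each follower's successive responses to a topic can be realized as an i.i.d. sequence, and whp no count exceeds $T^2$. Hoeffding's inequality and a union bound leave a failure probability of at most $2KNT^2e^{-(\log^2T)/C}$.

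Let $\Omega_2$ be the event that, for every $t\in[\log T,T]$, each topic was posted at least $p_0t/2$ times before $t$. For softmax users it holds whp, by Chernoff's bound. Put $\Omega=\Omega_1\cap\Omega_2$.

**Blind users.** On $\Omega_1$, a certified set $J'$ has $\mathcal E(J'\mid\emptyset;q)\ge N^{|J'|+\varepsilon}$ for some tuning in the net. By Lemma 3(a) and a union bound, this happens with probability at most $(\log T)^{O(1)}N^{-\varepsilon}$. This proves (ii).

**A nonempty minimizer is certified.** Let $J$ minimize $\Phi_{\gamma'}$, and let $B=J^c$. For nonempty $A\subseteq J$, comparing $J$ with $J\setminus A$ gives
$$\gamma\big(\kappa(A\cup B)-\kappa(B)\big)\ge|A|\gamma/\gamma'\ge|A|+2\varepsilon.$$
On $\Omega$, all of $\mathcal Q$ lies within $C/\sqrt{T'}$ of $q$. By Lemma 3(b), $J$ is certified whp.

**Light followers are not certified.** Call $v$ *light* if $a_v\le\log^{-3}T$, and *heavy* otherwise. There are at most $\log^3T$ heavy followers.

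Let $A$ be a nonempty set of at most $k$ light followers. Modify the user by replacing $\hat q_v(t)$ with $q_v$ for $v\in A$, and mark the modified quantities by primes. The modified user ignores $A$. On $\Omega$ we have $1+n_{cv}(t)\ge t/(C\log T)$, and posterior samples have conditional mean square distance $O(1/(1+n_{cv}(t)))$ from the mode. So for large $T$,
$$|p_t-p_t'|^2\le\frac{C}{t\log^3T}\le\frac1{t\log T}.$$

The event $|p_t-p_t'|^2\le1/(t\log T)$ is determined by $\mathcal H(t)$. Under the modified law, $p_t(c_t)/p'_t(c_t)$ is bounded and has conditional mean one. On this event, its conditional $r$th moment is therefore at most $1+C_r/(t\log T)$. Multiplying over $t$ gives $\mathbb E'[(L/L')^r\mathbb 1_\Omega]\le C_r'$.

Take $r\ge2(k+\varepsilon)/\varepsilon$. Hölder's inequality and Lemma 3(a) give, for every $G$ disjoint from $A$ and every tuning,
$$\mathbb P\big(\Omega,\ \mathcal E(A\mid G;q)\ge N^{|A|+\varepsilon}\big)\le CN^{-(|A|+\varepsilon)(1-1/r)}\le CN^{-|A|-\varepsilon/2}.$$
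Sum over light sets $A$, over the $(\log T)^{O(1)}$ heavy sets $G$ of size at most $k$, and over the net. Whp, no certified set contains a light follower.

**Estimating one weight.** Let $s_v=F_{11}q_{1v}(1-q_{1v})/\nu_{1v}$. Form $\hat s_v$ by substituting the topic-1 frequency $\hat p(1)$, the mode $\bar q_{1v}(T')$ and the rate $n_{1v}(T')/T'$, each clipped to the known range of the quantity it estimates. By Lemma 1, $1/\hat s_v=1/s_v+O_*(T'^{-1/2})$. Define
$$\tilde a_v=\frac1{\lambda\hat s_v\log T'}\sum_{t\le T'}\big(\mathbb 1[c_t=1]-\hat p(1)\big)\,\bar q_{1v}(t).$$

Subtracting $q_{1v}$ from $\bar q_{1v}(t)$ leaves the sum unchanged. Replacing $\hat p$ by $p$ then changes it by $O_*(1)$. Replacing $\mathbb 1[c_t=1]$ by $p_t(1)$ changes it by a martingale of size $O_*(\sqrt{\log T})$. By Lemma 1, what remains is $\sum_tX_tX_t'+O_*(1)$, where
$$X_t=\frac\lambda t\sum_{s<t}\sum_{c,v'}\frac{F_{1c}a_{v'}\eta_{cv'}(s)}{\nu_{cv'}},\qquad X_t'=\frac1t\sum_{s<t}\frac{\eta_{1v}(s)}{\nu_{1v}}.$$
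The increments of $tX_t$ and $tX_t'$ have conditional covariance $\lambda a_vs_v+O_*(t^{-1/2})$. Lemma 4 below gives
$$\tilde a_v-a_v=O_*(\log^{-1/2}T).\tag{9}$$

**The estimator.** Put $\delta=\log^{-1/4}T$. Keep $\tilde a_v$ if $v$ belongs to a certified set and $\tilde a_v\ge2\delta$. Set all other coordinates to zero.

By (9) with sixteenth moments, whp $|\tilde a_v-a_v|\le\delta$ for all heavy $v$. On the likely events above, every member $v$ of a certified set then has squared error at most $3\delta a_v$, whether it is kept or not. All other followers lie outside $J$. The total squared error is thus at most $3\delta+\sum_{v\notin J}a_v^2$ whp.

Finally, project the estimate onto $\{a\ge0:\sum_va_v\le1\}$. This does not increase the squared error, and bounds it by 2. Part (i) follows. ∎

### A.4 Proof of Theorem 3

Let $\Lambda(s)$ be the left side of (2), with $s$ in place of $s^*$. Since $\psi$ is convex, the summands are nonincreasing in $j$. The function $\Lambda$ is continuous and strictly increasing from 0 to $\infty$ on $[0,\infty)$. So $s^*$ is unique and depends continuously on $\gamma$.

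**Upper bound.** Take $\gamma'<\gamma$, and define $\psi,\Lambda,s^*$ using $\gamma'$. Let $J$ minimize $\Phi_{\gamma'}$. List the weights outside $J$ as $b_1\ge b_2\ge\cdots$, padded with zeros, and put $s=\gamma'\kappa(J^c)$. Then $\sum_ib_i^2=\psi(s)$.

Adding the $j$ largest of these followers to $J$ cannot decrease $\Phi_{\gamma'}$. Hence $\sum_{i>j}b_i^2\ge\psi(s-j)$ for every $j$. This says that $(b_i^2)_{i\ge1}$ is majorized by $(\psi(s-i+1)-\psi(s-i))_{i\ge1}$. Karamata's inequality for the concave square root gives
$$1\ge\sum_ib_i\ge\Lambda(s).$$
Thus $s\le s^*$, and Theorem 2 bounds the error by $\psi(s^*)+o(1)$. Let $\gamma'\uparrow\gamma$.

**Lower bound.** Take $\gamma''>\gamma$, and now define $\psi,s^*$ using $\gamma''$. Let $k=\lceil s^*\rceil$ and $b_i^2=\psi(s^*-i+1)-\psi(s^*-i)$ for $i\le k$. These weights sum to one. The audience has at most $2^K$ types, so at least $N/2^K$ followers share a type. Split them evenly into $k$ pools.

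If $|J|=j\ge1$, then $\sum_{i\notin J}b_i^2\ge\psi(s^*-j)$, and so $\gamma''(\kappa([k])-\kappa(J^c))\le j$. With $\gamma$ in place of $\gamma''$ the inequality is strict. Hence $\emptyset$ is the only minimizer of $\Phi_\gamma$, and Theorem 1 gives error at least $\psi(s^*)-o(1)$. Let $\gamma''\downarrow\gamma$.

**The two regimes.** The limit is the sum of the squared summands in (2). It equals one exactly when there is a single positive summand, that is, when $\psi(1)\ge1$. This is the stated range of $\gamma$.

For large $\gamma$, put $\vartheta=2/(d\gamma)$. Bounding the slope of $\psi$ gives
$$(s^*-1)\sqrt\vartheta\le\lambda\sigma\le(s^*+1)\sqrt{\vartheta(1+2\vartheta s^*)}.$$
Therefore $s^*\sim\lambda\sigma/\sqrt\vartheta$ and $\psi(s^*)\sim\sqrt\vartheta/(\lambda\sigma)$. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** The upper bound is (9), whose proof does not use $N\to\infty$.

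For the lower bound, take two users with $x=q_1$ and $a_u=1-a_1$, one with $a_1=1/2$ and the other with $a_1=1/2+\delta$. Their softmax arguments differ by $\lambda\delta(\hat q_1(t)-q_1)$. By Lemma 1 and the chain rule, the relative entropy between their records is at most $C\delta^2\log T$. Take $\delta$ to be a small multiple of $\log^{-1/2}T$. Pinsker's inequality then bounds the total variation distance by $1/2$, so any estimator has mean squared error $\Omega(\delta^2)$ for one of the two users. ∎

**Proposition 2.** All counts grow linearly, so the modes converge almost surely. Posterior samples converge too, by Borel–Cantelli, since their fourth central moments are $O((1+n_{cv}(t))^{-2})$. The topic sequence is therefore eventually constant. Its law is supported on a countable set and depends on neither $N$ nor $V$. Choose a finite set $\mathcal S$ of sequences with probability at least $1-\varepsilon$.

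For $\mathbf c\in\mathcal S$, let $\mathbb P_{\mathbf c}$ be the law for a user who posts $\mathbf c$ regardless of feedback. Since likelihoods are at most one,
$$\mathbb P(\hat V=v,\ \text{the first }T\text{ topics follow }\mathbf c\mid V=v)\le\mathbb P_{\mathbf c}(\hat V=v).$$
Averaging over $v$ and summing over $\mathbf c$ gives $\mathbb P(\hat V=V)\le\varepsilon+|\mathcal S|/N$ for every $T$. ∎

### A.6 Auxiliary Lemmas

**Proof of Lemma 1.** The count $n_{cv}(t)$ stochastically dominates $\mathrm{Binomial}(t-1,p_0)$. Hence $1/(1+n_{cv}(t))=O_*(1/t)$, and
$$\bar q_{cv}(t)-q_{cv}=\frac{\sum_{s<t}\eta_{cv}(s)+O(1)}{n_{cv}(t)+\alpha+\beta-2}=O_*(t^{-1/2}).\tag{10}$$
Given $\mathcal H(t)$, both the mean and the second moment of $\hat q_{cv}(t)-\bar q_{cv}(t)$ are $O(1/(1+n_{cv}(t)))$. The softmax has derivative $F$ at the true argument and has bounded second derivatives. Taylor's formula and $\sum_va_v\le1$ give the expansion of $p_t$.

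Each sum over $\ell$ consecutive rounds is a martingale of size $O_*(\sqrt\ell)$ plus a drift. The drift is bounded by $\sum_t|p_t-p|=O_*(\sqrt\ell)$. In particular, $n_{cv}(t)=\nu_{cv}t+O_*(\sqrt t)$. Substituting this into (10) gives the first expansion. ∎

**Lemma 4 (quadratic forms).** *Let $n\ge2$, and let $\zeta_1,\dots,\zeta_n$ be martingale differences in fixed dimension, of size $O_*(1)$, with conditional covariances $\Xi+O_*(t^{-1/2}+\delta)$ for a deterministic $\Xi$. Call $X_t=\sum_{s\le n}R(t,s)\zeta_s$ an* average *if the $R(t,s)$ are deterministic matrices of norm at most $C/\max(s,t)$.*

*Every average satisfies $X_t=O_*(t^{-1/2})$. For averages $X$ and $X'$, each of $\sum_t\langle X_t,\zeta_t\rangle$ and $\sum_t\langle X_t,X'_t\rangle$ equals its nominal mean plus $O_*(\sqrt{\log n}+\delta\log n)$. Here* nominal *moments are computed as if the $\zeta_t$ were uncorrelated with covariance $\Xi$.*

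*Proof.* The first claim follows from Burkholder's inequality. For $r\le s$,
$$\sum_t\frac1{\max(t,r)\max(t,s)}\le\frac{C\log(es/r)}s.$$
Both sums in the statement thus have the form $\sum_{r\le s}\zeta_s^\top R'(r,s)\zeta_r$, with $\|R'(r,s)\|\le C\log(es/r)/s$.

Since $\sum_{r<s}\|R'(r,s)\|^2\le C/s$, the terms with $r<s$ form a martingale in $s$ with increments $O_*(s^{-1/2})$. Their total is $O_*(\sqrt{\log n})$. Replacing the diagonal terms by their conditional means costs $O_*(1)$. Replacing the conditional covariances by $\Xi$ costs $O_*(1+\delta\log n)$. ∎

**The ideal filters.** Both remaining proofs use the following calculation. Suppose that $\zeta_t=(\xi_t,z_t^A,z_t^B)$ satisfies Lemma 4 with $\Xi=\operatorname{diag}(I,D_A,D_B)$, and that $S_t=\sum_{s<t}(z_s^A+z_s^B+z_s^G)$. Run (5) with the ideal input $y_t=S_t/t+\xi_t$ and the ideal terminal value $W_{T'}=S_{T'}$. The errors $f_t=S_t-U_t$ and $g_t=W_t-S_t$ satisfy $f_1=g_{T'}=0$ and
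$$f_{t+1}=(I-P/t)f_t+z_t^B-P\xi_t,\qquad g_{t-1}=(I-\Gamma/t)g_t+\Gamma\xi_t+z^A_{t-1}+z^B_{t-1}.\tag{11}$$
The matrices $P\succeq0$ and $\Gamma\succeq I$ are bounded. Diagonalizing each gives, for $s\le t$,
$$\Big\|\prod_{j=s+1}^t(I-P/j)\Big\|\le C,\qquad\Big\|\prod_{j=s+1}^t(I-\Gamma/j)\Big\|\le\frac{Cs}t.\tag{12}$$
Consequently, $f_t/t$ and $g_t/t$ are averages.

Since $D_B=P^2+P$ and $D_A+D_B=\Gamma^2-\Gamma$, we have
$$\begin{aligned}(I-P/t)^2\,tP+D_B+P^2&=(t+1)P+P^3/t,\\ (I-\Gamma/t)^2\,t\Gamma+\Gamma^2+D_A+D_B&=(t-1)\Gamma+\Gamma^3/t.\end{aligned}$$
So $tP$ and $t\Gamma$ solve the nominal covariance recursions of (11) up to errors $O(1/t)$. Propagating these errors and the boundary values by (12) gives the nominal covariances
$$\operatorname{Cov}f_t=tP+O(\log(et)),\qquad \operatorname{Cov}g_t=t\Gamma+O(1+t^2/T').\tag{13}$$
The nominal cross-covariance is zero, because $f_t$ involves only $\zeta_s$ with $s<t$, and $g_t$ only those with $s\ge t$. The statements about $f_t$ hold for any horizon.

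**Proof of Lemma 2.** Run the forward filter in (5) up to time $T$, with $A=\emptyset$, $G=J$, $P=\pi(D)$, the true $z^J_t$, and $y_t=H(e_{c_t}-p)$. The imitator uses
$$p_t'=p+FH^\top U_t/t$$
if all entries of this vector are at least $p_0/2$, and uses $p_t'=p$ otherwise. The entries sum to one because $\mathbf 1^\top F=0$. She has the dependence claimed in the lemma.

Now work under the softmax user's law. By (3) and (12), $U_t=S_t-f_t+O_*(\log(et))$. The fallback to $p$ changes $p'_t$ by at most $C|U_t/t|^2=O_*(1/t)$. Therefore $p'_t-p=O_*(t^{-1/2})$ and
$$H(p_t-p_t')=f_t/t+O_*(\log(et)/t).$$

Every $\Delta$ with zero sum lies in the range of $F$. Since $F\operatorname{diag}(p)^{-1}F=F=FH^\top HF$, such a vector satisfies $\sum_c\Delta_c^2/p_c=|H\Delta|^2$. Taylor expansion now shows that $\log(p_t(c_t)/p_t'(c_t))$ is $O_*(t^{-1/2})$, with conditional mean $\frac12|H(p_t-p_t')|^2+O_*(t^{-3/2})$. Summing,
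$$\log(L/L')=\frac12\sum_{t\le T}\frac{|f_t|^2}{t^2}+O_*(\sqrt{\log T}).$$
By (4), (13) and Lemma 4 with $\delta=o(1)$, this equals $\frac12(\operatorname{tr}P)\log T+o_P(\log T)$. Finally, $\frac12\operatorname{tr}P=\kappa(J^c)+o(1)$. ∎

**Proof of Lemma 3(a).** Condition as in (F). The backward filter does not use the responses in $A$, and $U_t$ uses only those before round $t$. So $h_{cv}(t)$ is predictable under this conditioning.

The log moment generating function of a centered $\mathrm{Bernoulli}(q)$ variable has third derivative at most one in absolute value. Its value at $h$ is therefore at most $\frac12q(1-q)h^2+|h|^3$. Hence the exponentials of the partial sums in (6) form a supermartingale starting at one. ∎

**Proof of Lemma 3(b).** Throughout, $H$, $D_A$ and $D_B$ denote the tuned values. Define $\xi_t$, $z_t^{[N]}$ and $S_t$ using the tuned $H$, so that (3) still holds. Define $z_t^A$ and $z_t^G$ using the tuned $w_{cv}$ and the true $q$, and set $z_t^B=z_t^{[N]}-z_t^A-z_t^G$. By (4), the ideal filter calculation applies with $\delta=o(1)$. Let $\theta_t^0=M(f_t+g_t)/t$. All moment bounds below hold after taking the supremum over the allowed $\tilde q$.

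*Step 1: passing to the ideal filters.* By (3) and Lemma 1, the actual inputs at time $s$ differ from the ideal ones by $r_s=O_*(1/s+T'^{-1/2})$. The terminal values differ by $S_{T'}=O_*(\sqrt{T'})$. By linearity and (12),
$$\theta_t-\theta_t^0=\sum_{s\le T'}R(t,s)r_s+R_0(t)S_{T'},$$
for deterministic matrices with $\|R(t,s)\|\le C/\max(s,t)$ and $\|R_0(t)\|\le C/T'$. Hence $\theta_t-\theta_t^0=O_*(\omega_t)$, where
$$\omega_t=\frac{\log(et)}t+\frac{\log(eT'/t)}{\sqrt{T'}}\le\frac C{\sqrt t},\qquad\sum_{t\le T'}\frac{\omega_t}{\sqrt t}\le C.$$

In particular, $\theta_t=O_*(t^{-1/2})$. The cubic terms in (6) therefore sum to $O_*(1)$. Replacing the explicit occurrences of $\tilde q$ by $q$ costs $O_*(1)$. So does replacing $\theta$ by $\theta^0$ in the quadratic terms. In the linear terms, the cost of this last replacement is
$$\sum_s\Big\langle r_s,\sum_tR(t,s)^\top z_t^A\Big\rangle+\Big\langle S_{T'},\sum_tR_0(t)^\top z_t^A\Big\rangle.$$
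The inner sums are $O_*(s^{-1/2})$ and $O_*(T'^{-1/2})$, by Burkholder's inequality. This cost is thus also $O_*(1)$.

*Step 2: averaging the exposures.* Fix $c,v$ and let $h_t=\langle\theta^0_t,w_{cv}\rangle$. By (11), $h_{t+1}-h_t=O_*(1/t)$, so $h_{t+1}^2-h_t^2=O_*(t^{-3/2})$. By Lemma 1, on a block of at most $\ell$ rounds starting at $t$,
$$\sum_s(m_{cv}(s)-\nu_{cv})h_s^2=O_*\big(\sqrt\ell/t+\ell^2t^{-3/2}\big).$$
Summing over consecutive blocks of length $\ell$ gives $O_*(\ell^{-1/2}\log T+\ell^2)$. Taking $\ell=\lceil\log^{1/4}T\rceil$ shows that replacing $m_{cv}(t)$ by $\nu_{cv}$ in the quadratic terms costs $o_P(\log T)$.

*Step 3: the main term.* We have $\sum_{v\in A}\sum_c\nu_{cv}q_{cv}(1-q_{cv})w_{cv}w_{cv}^\top=D_A+o(1)$. The first two steps therefore give
$$\log\mathcal E=\sum_{t\le T'}\langle\theta_t^0,z_t^A\rangle-\frac12\sum_{t\le T'}\langle\theta_t^0,D_A\theta_t^0\rangle+o_P(\log T).$$

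For $t<T'$, (11) shows that $z_t^A$ enters $\theta_t^0$ with coefficient $M/t$. So the first sum has nominal mean $\operatorname{tr}(MD_A)\log T'+O(1)$. By (13), the second sum has nominal mean
$$\operatorname{tr}\big(D_AM(P+\Gamma)M\big)\log T'+O(1)=\operatorname{tr}(MD_A)\log T'+O(1).$$
Since $\log T'\sim\log T$, Lemma 4 gives $\log\mathcal E=\frac12\operatorname{tr}(MD_A)\log T+o_P(\log T)$.

Finally, $D_A=(\Gamma+P)\Gamma-P(\Gamma+P)-(\Gamma+P)$. By cyclicity of the trace,
$$\tfrac12\operatorname{tr}(MD_A)=\tfrac12\operatorname{tr}(\Gamma-I)-\tfrac12\operatorname{tr}P=\kappa(A\cup B)-\kappa(B)+o(1).\qquad∎$$
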